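\documentclass[a4paper,aps,pra,nofootinbib,reprint]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\bra}[1]{\left\langle #1 \right|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ch}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Quantum causal modelling with latent laboratories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The graph of a faithful quantum causal model can be read off its process matrix when every laboratory is observed. Much less is known when some laboratories are latent. Here we determine exactly what process matrices reveal about a graph with any number of latent laboratories, of any finite dimension, when a hidden common cause cannot be excluded. One graph then reproduces all the processes of another if and only if it contains its fine structure: the list of pairs of sets of observed laboratories such that a single event can be reached from all of the first set and can reach all of the second. The main step is an exact simulation that removes every edge between latent interactions. The fine structure is encoded in a canonical graph with one layer of latent laboratories. Under a mild condition on dimensions, this graph is uniquely identified for almost all unitary latent mechanisms whose outputs are received without loss.
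\end{abstract}
\maketitle

\section{Introduction}

\subsection{Why latent laboratories}

Costa and Shrapnel~\cite{CS} showed that quantum causal structure can be discovered. If a process matrix is generated by two faithful Markov models, then the two models have the same directed acyclic graph (DAG), and almost every model is faithful (Theorems 2 and 3 of Ref.~\cite{CS}). Giarmatzi and Costa~\cite{GC} later replaced faithfulness by minimality and gave an algorithm that finds the DAG.

Both results assume that every vertex of the DAG is observed. In a scattering experiment or a communication network, however, the interactions usually take place where nobody can intervene. A process then has many explanations, which differ in the number, dimension and wiring of their latent laboratories. Refs.~\cite{CS,GC} leave causal discovery in this situation open.

Two questions arise. Which features of the latent structure must appear in every explanation of a process? And which can always be changed without changing the process?

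\subsection{This work}

Both questions are answered here for explanations that may use an unobserved common cause, that is, arbitrary shared entanglement. The answer is the \emph{fine structure} of the DAG. It records the pairs $(A,B)$ of sets of observed laboratories for which a single event can receive systems from all of $A$ and send systems to all of $B$.

Theorem~\ref{main} shows that the fine structure is a complete invariant. Every DAG generates an explicit process all of whose explanations contain its fine structure. Conversely, every DAG that contains this fine structure can, with a common cause, reproduce all the processes of the first DAG without error. The fine structure is represented by a canonical \emph{reduced} DAG. Theorem~\ref{generic} and Corollary~\ref{unique} extend the uniqueness results of Refs.~\cite{CS,GC} to reduced DAGs, which include all DAGs without latent laboratories. Competing explanations may have any finite size and arbitrary mechanisms.

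Quantum causal discovery has also been developed for a more general Markov condition~\cite{Allen,BLO}, and efficient algorithms are known for finding a causal order~\cite{Bai}. These works do not classify latent structures. For classical latent variables, Ansanelli, Wolfe and Spekkens~\cite{AWS} characterised what interventions can reveal, and asked what happens when the latent variables are quantum. The classical answer is known to fail in that case~\cite{inflation,CW}. The observed nodes in Refs.~\cite{AWS,inflation,CW} are classical variables, whereas here they are quantum laboratories, as in Ref.~\cite{CS}.

The closest results come from non-local quantum computation. The notion of fine structure is due to Dolev~\cite{Dolev}, who defined it for points in space-time. Extending the protocol of Beigi and K\"onig~\cite{BK}, he showed that shared entanglement makes it irrelevant, so that only the relations between single inputs and single outputs matter. His simulation uses port-based teleportation and becomes exact only in the limit of infinite dimension. Folkertsma, Grinko, Muuss and Speelman~\cite{FGMS} proved that this limit cannot be avoided. For two parties with one simultaneous exchange of messages, almost no unitary has an exact finite-dimensional protocol, and a controlled phase gate can have one only if its phase factor is algebraic.

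Theorem~\ref{rigid} below extends the obstruction of Ref.~\cite{FGMS} to arbitrary DAGs, also by means of real algebraic geometry. The main new point is that there is no further obstruction. This rests on Theorem~\ref{cut}, which removes an edge between two latent interactions exactly and in finite dimension. Its proof combines three known tools: conditional disclosure of secrets~\cite{GIKM,Allerstorfer}, phase catalysis~\cite{KSV,GF}, and Speelman's protocol for Clifford+$T$ circuits~\cite{Speelman}.

Sec.~\ref{classical} recalls the classical situation. Sec.~\ref{quantum} defines the models and their fine structure, and Sec.~\ref{discovery} contains the results. Their limits are discussed in Sec.~\ref{beyond}. The two longer proofs are in the appendices.

\section{Classical latent variables}\label{classical}

A classical latent variable is a function of its parents and of some independent noise. Its children can evaluate this function themselves if each is given a copy of the parents and of the noise. Latent variables can therefore be assumed to have no parents. What remains is the \emph{marginalised DAG} of Evans~\cite{Evans}, which lists the directed edges between observed variables and the sets of variables that have a latent common cause. This is precisely the information that interventions can reveal~\cite{AWS}.

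If a common cause of all variables is allowed, only the directed edges are left. Suppose, for example, that $X_1$ and $X_2$ both influence $X_3$ and $X_4$. No classical experiment can tell whether the two influences meet in a hidden event or travel along four separate edges. The argument relies on copying, so it does not apply to quantum systems.

\section{Quantum causal models}\label{quantum}

\subsection{Mechanisms and latent laboratories}

All systems are finite-dimensional. The observed laboratories are $L_1,\dots,L_n$, and $L_j$ has an input $I_j$ and an output $O_j$. The vertices of a DAG are these laboratories together with finitely many latent ones. DAGs that differ only in the names of their latent vertices are identified.

A Markov quantum causal model~\cite{CS} assigns a system $S_e$, of dimension $d_e\geq1$, to each edge $e$. The output of a laboratory is the tensor product of the systems on its outgoing edges, or is discarded if there are no such edges. The input of a laboratory is produced by a channel, its \emph{mechanism}, acting on the systems on the incoming edges. Each latent laboratory performs a fixed channel. Combined with its mechanism, this amounts to an arbitrary channel from its incoming to its outgoing edges.

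Composing all these channels gives a channel from $\bigotimes_jO_j$ to $\bigotimes_jI_j$. Its Choi matrix is the process matrix $W$ of the observed laboratories, which determines the statistics of all interventions and is determined by them~\cite{OCB,CS}. A process will be identified with this channel, and a unitary with the channel it defines. The set of all processes obtained from a DAG $G$, for all choices of dimensions and channels, is denoted $\M(G)$. If $W\in\M(G)$, then $G$ \emph{explains} $W$.

It is convenient to split each observed laboratory $L_j$ into a \emph{sender} $s_j$, which keeps the outgoing edges, and a \emph{receiver} $t_j$, which keeps the incoming ones. Latent vertices are also called \emph{gates}. Write $u\leq v$ if $u=v$ or if the split graph has a directed path from $u$ to $v$. The resulting partially ordered set is denoted $P_G$.

\subsection{Common causes}

A hidden common cause can supply entanglement to every event, including the emission of a system from a laboratory.

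\begin{definition}[Confounded DAG]
The DAG $G^*$ is obtained from $G$ in two steps. First, each observed laboratory is given a new latent laboratory as its only child, and this child takes over its outgoing edges. Second, a latent laboratory $\Lambda$ is added, with an edge to every other vertex.
\end{definition}

The models on $G^*$ can be described in terms of the partial order alone; see Refs.~\cite{SS,Lugt} for this view of circuits. A \emph{shape} is a finite partially ordered set $P$ consisting of the senders, which are minimal, the receivers, which are maximal, and some gates. In an \emph{assisted circuit} on $P$, the elements initially share an arbitrary state. Each element applies a channel to its share and to the systems it has received, and may send a system to every element above it. The sender $s_j$ is handed $O_j$, and the receiver $t_j$ must produce $I_j$. Let $\Ch(P)$ be the set of channels implemented in this way. Since systems can be forwarded along paths,
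\begin{equation}
\M(G)\subseteq\M(G^*)=\Ch(P_G).
\label{assisted}
\end{equation}
In particular, $\M(G^*)$ is closed under local processing: any channel can be applied before each $O_j$ and after each $I_j$.

\subsection{Fine structure}

For a vertex $v$ of the split graph, let
\begin{equation}
A(v):=\{j\mid s_j\leq v\},\qquad B(v):=\{k\mid v\leq t_k\}.
\end{equation}
The following is the definition of Ref.~\cite{Dolev}, transferred to DAGs.

\begin{definition}[Fine structure]
The \emph{\textbf{fine structure}} $\F(G)$ is the set of pairs $(A,B)$ of non-empty subsets of $\{1,\dots,n\}$ such that $A\subseteq A(v)$ and $B\subseteq B(v)$ for some $v\in P_G$. Such a pair is a \emph{link} if $|A|=|B|=1$, and an \emph{interaction} if $|A|\geq2$ and $|B|\geq2$.
\end{definition}

Links and interactions determine the remaining pairs. Indeed, taking $v=s_j$ shows that $(\{j\},B)\in\F(G)$ if and only if $(\{j\},\{k\})$ is a link for every $k\in B$, and similarly for pairs $(A,\{k\})$. Note also that
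\begin{equation}
\F(G^*)=\F(G),
\label{samefine}
\end{equation}
because $A(\Lambda)$ is empty and the child inserted after $L_j$ has the same two sets as $s_j$.

\begin{definition}[Reduced DAG]
The \emph{\textbf{reduction}} $G^r$ of $G$ has one latent laboratory for each interaction $(A,B)$ that is maximal under componentwise inclusion. Its parents are the $L_j$ with $j\in A$ and its children are the $L_k$ with $k\in B$. In addition, $G^r$ has an edge $L_j\to L_k$ for each link $(\{j\},\{k\})$ that is not contained in an interaction. A DAG is \emph{\textbf{reduced}} if $G=G^r$.
\end{definition}

A directed path between observed laboratories in $G^r$ gives one in $G$, so $G^r$ is acyclic. It has the same links and interactions as $G$. Thus $\F(G^r)=\F(G)$, and two DAGs have the same fine structure if and only if they have the same reduction.

\subsection{Examples}\label{examples}

\subsubsection{No latent laboratories}
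There are no interactions, and the links are the edges. Every such DAG is reduced.

\subsubsection{A hidden collision}
Let one latent laboratory have parents $L_1,L_2$ and children $L_3,L_4$. This DAG is reduced and has the interaction $(\{1,2\},\{3,4\})$. The DAG with four direct edges has the same links and no interaction.

\subsubsection{Two successive collisions}
Let $G$ have two latent laboratories $p,q$ and the edges
\begin{equation}
L_1,L_2\to p\to L_4,\qquad p,L_3\to q\to L_5,L_6.
\label{twocollisions}
\end{equation}
The maximal interactions are $(\{1,2\},\{4,5,6\})$ and $(\{1,2,3\},\{5,6\})$. In $G^r$ the two latent laboratories act side by side. The second still hears from $L_1$ and $L_2$, but it no longer receives the output of the first.

\section{Causal discovery}\label{discovery}

\subsection{What a process can reveal}

Given a DAG $G$, define a process $W_G$ as follows. For each link or interaction $(A,B)$, take a separate set of qubits, one for each $(j,k)\in A\times B$. The qubit $(j,k)$ is a factor of $O_j$ and is delivered as a factor of $I_k$. Let $Z_{A,B}$ be the product of the Pauli $Z$ matrices of these qubits. Then $W_G$ is the channel of the unitary
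\begin{equation}
\bigotimes_{(A,B)}\exp\left(iZ_{A,B}\right).
\label{witness}
\end{equation}
This process belongs to $\M(G)$. The qubits of an interaction can be routed through a gate $v$ with $A\subseteq A(v)$ and $B\subseteq B(v)$, which applies their factor of~\eqref{witness}. The factor of a link can be applied by the mechanism of its receiver.

\begin{theorem}\label{main}
For any two DAGs $G$ and $H$ with the same observed laboratories, the following are equivalent:
\begin{enumerate}
\item[(i)] $\F(G)\subseteq\F(H)$;
\item[(ii)] $\M(G^*)\subseteq\M(H^*)$;
\item[(iii)] $\M(G)\subseteq\M(H^*)$;
\item[(iv)] $W_G\in\M(H^*)$.
\end{enumerate}
In particular, $\M(G^*)=\M(H^*)$ if and only if $G^r=H^r$.
\end{theorem}

Condition (i) can be checked in polynomial time by comparing the sets $A(v)$ and $B(v)$ of the two graphs. The proof rests on two results. The first, proved in Appendix~\ref{cutproof}, says that a connection between two gates is never needed.

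\begin{theorem}\label{cut}
Let $p<q$ be two gates of a shape $P$, with no element strictly between them, and suppose that $p$ is not minimal. Let $P'$ be the shape obtained by deleting the relation $p<q$ and keeping all other relations. Then $\Ch(P')=\Ch(P)$.
\end{theorem}

The idea is as follows. The predecessors of $p$ can deliver the missing system to $q$ with a small amplitude, leaving it at $p$ otherwise. The operation of $q$ can be split into a part built from a fixed finite gate set and a correction that is needed only with a small amplitude. The two rare branches are made to coincide, so that $q$ holds the system whenever the correction is needed. The remaining part can be carried out by $p$ and $q$ without communication between them.

The second result, proved in Appendix~\ref{rigidproof}, says that the gates themselves are needed. The case of two senders and two receivers with no gate between them is that of Ref.~\cite{FGMS}.

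\begin{theorem}\label{rigid}
Let $A$ and $B$ be non-empty, and let $U$ be a unitary from $\bigotimes_{j\in A}O_j$ to $\bigotimes_{k\in B}I_k$, all other inputs and outputs being trivial. In each of the following cases, every DAG $H$ with $U\in\M(H)$ has $(A,B)\in\F(H)$.
\begin{enumerate}
\item[(a)] $U=\exp(iZ\otimes\dots\otimes Z)$ acts on a set of qubits, and each $O_j$, $j\in A$, and each $I_k$, $k\in B$, consists of one or more of them.
\item[(b)] The dimensions satisfy
\begin{equation}
\sum_{j\in A}d_{O_j}^{-2}+\sum_{k\in B}d_{I_k}^{-2}\leq1,
\label{dimensions}
\end{equation}
and $U$ lies outside a set of Haar measure zero, which does not depend on $H$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume (i) and take an assisted circuit on $P_G$. The gates $v$ with $A(v)=\varnothing$ receive systems only from each other. They merely prepare a state, which can be included in the shared one, so they can be deleted. Every remaining gate lies above a sender.

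If two gates are comparable, there are two comparable gates with nothing between them, because an element between two gates is itself a gate. Theorem~\ref{cut} removes their relation and changes no relation involving a sender or a receiver. After finitely many steps the gates are pairwise incomparable, and each still has its original sets $A(p)$ and $B(p)$. The gates with $B(p)=\varnothing$ now only discard systems and can be deleted too. Call the resulting shape $P$.

By (i), each gate $p$ of $P$ can be assigned an element $\varphi(p)\in P_H$ with $A(p)\subseteq A(\varphi(p))$ and $B(p)\subseteq B(\varphi(p))$. Let $\varphi$ fix the senders and receivers. The strict relations of $P$ have the forms $s_j<p$, $p<t_k$ and $s_j<t_k$. The map $\varphi$ takes the first two to relations $\leq$ of $P_H$ by construction, and the third because every link of $G$ is a link of $H$. Now let each $v\in P_H$ perform the operations of all elements of $\varphi^{-1}(v)$, in an order compatible with $P$. This is an assisted circuit on $P_H$ for the same channel, so (ii) follows from Eq.~\eqref{assisted}.

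Eq.~\eqref{assisted} also shows that (ii) implies (iii), and (iii) implies (iv) because $W_G\in\M(G)$.

Finally, assume (iv) and let $(A,B)$ be a link or an interaction of $G$. Prepare all the qubits of the other pairs in a fixed state and discard them at the end. This is local processing, so $\exp(iZ_{A,B})\in\M(H^*)$. By Theorem~\ref{rigid}(a) and Eq.~\eqref{samefine}, $(A,B)\in\F(H)$. As links and interactions determine the other pairs, (i) follows.
\end{proof}

Taking $H=G^r$ gives a quantum counterpart of the simplification in Sec.~\ref{classical}. In the presence of a common cause, a latent network of any depth is exactly equivalent to a single layer of interactions. Unlike in the classical case, none of the latent laboratories in this layer can be removed.

\subsection{Faithfulness}

A model should count as faithful if none of its structure is superfluous. By Theorem~\ref{main}, the structure that can be indispensable in the presence of a common cause is the fine structure. This suggests the following definition for models with latent laboratories.

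\begin{definition}[Faithfulness]\label{faithful}
A process $W\in\M(G)$ is \emph{\textbf{faithful}} to $G$ if $\F(G)\subseteq\F(H)$ for every DAG $H$ that explains $W$.
\end{definition}

Every DAG has a faithful process, namely $W_G$. For any process $W$ faithful to $G$, Theorem~\ref{main} and Eq.~\eqref{samefine} give the complete list of confounded explanations:
\begin{equation}
W\in\M(H^*)\quad\Longleftrightarrow\quad\F(G)\subseteq\F(H).
\end{equation}

\subsection{Discovery of faithful latent structures}

The next theorem shows that faithfulness is typical in a natural class of models.

\begin{theorem}\label{generic}
Let $G$ be a reduced DAG. Fix the dimensions of its edges so that, for each latent laboratory $\lambda$, the total incoming and outgoing dimensions are equal and
\begin{equation}
\sum_{e\text{ incident to }\lambda}d_e^{-2}\leq1.
\label{edgedimensions}
\end{equation}
Let the mechanism $\mathcal{T}_k$ of each observed laboratory be any channel with the following properties.
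\begin{enumerate}
\item[(a)] For each incoming edge $e$ from an observed laboratory, $\mathcal{T}_k$ is not of the form $\mathcal{T}'\circ\tr_{S_e}$.
\item[(b)] For each incoming edge $e$ from a latent laboratory, some channel applied after $\mathcal{T}_k$ recovers $S_e$, that is, the composition is the partial trace over the other incoming edges.
\end{enumerate}
Let each latent laboratory $\lambda$ apply a unitary $U_\lambda$ from its incoming to its outgoing edges. Then, for Haar-almost all choices of the $U_\lambda$, the resulting process is faithful to $G$.
\end{theorem}

\begin{proof}
Choose each $U_\lambda$ outside the null set of Theorem~\ref{rigid}(b), and let $H$ explain the resulting process $W$.

Let $\lambda$ have parents $A$ and children $B$. Prepare a fixed state on every edge that leaves an observed laboratory and does not enter $\lambda$. At each child of $\lambda$, use (b) to recover the system sent by $\lambda$, and discard all other inputs. This local processing turns $W$ into $U_\lambda$, so $U_\lambda\in\M(H^*)$. Hence $(A,B)\in\F(H^*)=\F(H)$.

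Now let $e$ be an edge $L_j\to L_k$ of $G$, and suppose that $(\{j\},\{k\})$ is not a link of $H$. Then the state at $I_k$ is unchanged by any unitary applied to $O_j$, and in particular to $S_e$, whatever the joint state of the outputs. Since the latent laboratories are unitary, the edges entering $L_k$ can be put in any joint state. So $\mathcal{T}_k$ is invariant under all unitaries on $S_e$. Averaging over them gives $\mathcal{T}_k=\mathcal{T}'\circ\tr_{S_e}$, contrary to (a).

Every link or interaction of $G$ is contained in a pair of one of these two kinds. Therefore $\F(G)\subseteq\F(H)$.
\end{proof}

Condition~\eqref{edgedimensions} holds for two-qubit gates. It also holds for any latent laboratory with $m$ incident edges whose dimensions are all at least $\sqrt m$.

\begin{corollary}\label{unique}
If a process is faithful to both $G$ and $H$, then $G^r=H^r$. If $G$ and $H$ are reduced, then $G=H$, latent laboratories included. This applies in particular to the generic models of Theorem~\ref{generic}.
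\end{corollary}

\begin{proof}
Each of $\F(G)$ and $\F(H)$ contains the other.
\end{proof}

When $G$ has no latent laboratories, only hypothesis (a) of Theorem~\ref{generic} remains. This is the minimality of Ref.~\cite{GC}, which for non-trivial systems follows from the faithfulness of Ref.~\cite{CS}. The uniqueness results of those papers are thus the case of Corollary~\ref{unique} without latent laboratories.

The class of identifiable structures is now much larger. There are at most $2^{n^2}$ DAGs without latent laboratories. For $n=4m$ with $m\geq2$, consider the pairs $(A,B)$ in which $A$ consists of $m$ of the first $2m$ laboratories and $B$ of $m$ of the others. Every family of such pairs defines a different reduced DAG, and there are $2^{\binom{2m}{m}^2}$ families.

\section{Beyond exact and confounded models}\label{beyond}

The results above concern exact process matrices. For a fixed DAG and bounded dimensions, the processes form a compact set. A process faithful to $G$ is therefore at a positive distance from all models of bounded size and dimension that lack part of $\F(G)$, and tomography of finite precision excludes them. Without a bound on the dimension this fails, since Dolev's construction~\cite{Dolev} approximates every process using only its links and a common cause. Theorem~\ref{generic} also makes no claim about generic noisy latent mechanisms.

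The star on $H$ in Theorem~\ref{main}(iii) cannot be dropped, even when $G$ has no parentless latent laboratory. In the DAG~\eqref{twocollisions}, let all edges carry qubits. Let $p$ apply a controlled-NOT, whose control goes from $L_2$ to $q$ and whose target goes from $L_1$ to $L_4$, and let $q$ apply $\exp(iZ\otimes Z)$. Suppose that $G^r$ explains this process. Both $L_1$ and $L_2$ signal to $L_4$, and a qubit has only one non-trivial tensor factor, so both of their qubits enter the first latent laboratory. Their edges to the second can then be deleted, which leaves a DAG without the interaction $(\{2,3\},\{5,6\})$. But preparing $\ket{+}$ in $L_1$ leaves $\exp(iZ\otimes Z)$ from $L_2,L_3$ to $L_5,L_6$, contradicting Theorem~\ref{rigid}(a).

Thus $\F(G)\subseteq\F(H)$ is necessary for $\M(G)\subseteq\M(H)$, but not sufficient. No criterion for this finer relation is given here. Nor is it shown that the fine structure can be recovered when the observed nodes are classical, as in Ref.~\cite{AWS}.

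\section{Conclusions}

Causal discovery remains possible when laboratories are hidden and a common cause cannot be ruled out. An exact process matrix can certify that the influences of several laboratories met in one event and spread from there to several others, which has no classical counterpart. It cannot certify that one such event took place before another. The structure that survives is the reduced DAG, and every faithful process determines it uniquely.

The simulation behind Theorem~\ref{cut} uses very large, though finite, systems. It would be useful to know how large they must be, since a bound on the dimension of the latent laboratories might make their order observable again.

\appendix

\section{Proof of theorem \ref{cut}}\label{cutproof}

Let $T=\mathrm{diag}(1,e^{i\pi/4})$. Call a unitary on qubits \emph{discrete} if it is implemented exactly by a circuit of Clifford and $T$ gates, with ancillas that start and end in $\ket0$. Products of discrete unitaries are discrete. Three standard facts will be used~\cite{NC}.
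\begin{itemize}
\item Every permutation of the computational basis is discrete, since it has a circuit of NOT and Toffoli gates with clean ancillas.
\item Up to a global phase, every unitary on qubits is a product of Hadamard gates, controlled-NOT gates and phase gates $\mathrm{diag}(1,e^{i\theta})$.
\item Two isometric dilations of the same channel are related by a partial isometry between their environments. Hence a channel acting on the environment converts one into the other.
\end{itemize}
Below, teleportation is always performed without the final correction. It transfers the state up to a Pauli operator, whose label is uniformly random and known to the party that teleports.

\subsection{Discrete circuits}

The first lemma is essentially due to Speelman~\cite{Speelman}. A proof is included because several recipients are needed.

\begin{lemma}\label{discrete}
Let the input qubits of a discrete unitary be divided between two parties $p$ and $q$. Let each output qubit be either discarded or assigned to one of finitely many recipients. The unitary can be implemented exactly by a protocol in which $p$ and $q$ share a finite-dimensional state, do not communicate with each other, and send messages to the recipients, who then act locally.
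\end{lemma}

\begin{proof}
The following property is maintained: $p$ holds the current state of the circuit, up to a Pauli operator that is a known function of the measurement records $\alpha$ of $p$ and $\beta$ of $q$. It holds once $q$ has teleported its qubits to $p$, and it is preserved when $p$ applies a Clifford gate.

For a $T$ gate, $p$ applies $T$. Since $TX^aZ^b$ is proportional to $T^{2a}X^aZ^bT$, this leaves an additional error $T^{2a}$ on one qubit, where $a=a(\alpha,\beta)\in\{0,1\}$. For each of the finitely many possible records $\alpha'$, the parties share a forward and a return Bell pair. Party $p$ teleports the qubit through the forward pair labelled by its actual record $\alpha$. For every $\alpha'$, party $q$ applies $T^{-2a(\alpha',\beta)}$ to its half of the forward pair $\alpha'$ and teleports it through the return pair $\alpha'$. Party $p$ keeps its half of the return pair $\alpha$. The other pairs are uncorrelated with the data. Because $T^2$ is a Clifford gate, the remaining error is a Pauli operator determined by the enlarged records.

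At the end, $p$ distributes the output qubits. Both parties send their records to all recipients, who remove the Pauli errors.
\end{proof}

\subsection{A rare correction}

The second lemma uses the fact that a phase can be generated by shifting a register prepared in a phase-gradient state~\cite{KSV}. For an arbitrary angle one further rotation is needed, as in the phase catalysis of Ref.~\cite{GF}. What matters here is that this rotation acts only when the register overflows.

\begin{lemma}\label{catalyst}
Let $U$ be a unitary on a register $D$ of qubits, and let $Q$ be a power of two. There exist registers $K$ and $C$ of qubits with $d_K=Q$, a state
\begin{equation}
\ket{c}^{KC}=\frac1{\sqrt Q}\sum_{\kappa=0}^{Q-1}\ket{\kappa}^K\ket{c_\kappa}^C
\label{catalyststate}
\end{equation}
with unit vectors $\ket{c_\kappa}$, a discrete unitary $R$ on $DKC$, and a unitary $\Delta_0$ on $DC$, such that
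\begin{equation}
\Delta:=\proj{0}^K\otimes\Delta_0+\left(\id-\proj0\right)^K\otimes\id
\label{delta}
\end{equation}
satisfies, up to a fixed global phase,
\begin{equation}
R\Delta\left(\ket\psi\ket c\right)=\left(U\ket\psi\right)\ket c\quad\text{for all }\ket\psi.
\label{catalysis}
\end{equation}
\end{lemma}

\begin{proof}
Write $U$ as a circuit of Hadamard gates, controlled-NOT gates and $\ell\geq1$ phase gates, with angles $\theta_1,\dots,\theta_\ell$. Choose a power of two $N\geq\max(2,\ell Q)$. Take $\ell$ counters modulo $N$, the $h$-th in the state
\begin{equation}
\ket{\gamma_h}=\frac1{\sqrt N}\sum_{r=0}^{N-1}e^{i\theta_hr}\ket r,
\end{equation}
and let $\ket c=\bigotimes_h\ket{\gamma_h}$.

Let $R$ be the circuit in which the $h$-th phase gate is replaced by
\begin{equation}
\ket z\ket{r_h}\mapsto\ket z\ket{r_h-z\bmod N},
\label{shift}
\end{equation}
acting on the same qubit and on the $h$-th counter. This circuit is discrete. Let $\widetilde R$ be the same circuit, except that each map~\eqref{shift} also multiplies the basis state with $z=1$ and $r_h=0$ by $e^{iN\theta_h}$. For $z=1$, the modified map sends $\sqrt N\ket{\gamma_h}$ to
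\begin{equation*}
\sum_{r=1}^{N-1}e^{i\theta_hr}\ket{r-1}+e^{iN\theta_h}\ket{N-1}=e^{i\theta_h}\sqrt N\ket{\gamma_h}.
\end{equation*}
It therefore applies the phase gate and leaves the counter unchanged. Hence Eq.~\eqref{catalysis} holds with $\Delta:=R^{-1}\widetilde R$.

Each counter is used by only one gate. So $R$ and $\widetilde R$ agree on $\ket\psi\ket{r_1,\dots,r_\ell}$ whenever all the $r_h$ are non-zero, and $\Delta$ fixes these vectors. The number of strings with some $r_h=0$ is at most $\ell N^{\ell-1}\leq N^\ell/Q$. There is thus a permutation of the computational basis that relabels the counters as $K\otimes C$ and gives $\kappa=0$ to all such strings. Apply it to $\ket c$, and conjugate $R$ and $\Delta$ by it. Then $R$ is still discrete. The unitary $\Delta$ is the identity on the subspace $\kappa\neq0$, so it has the form~\eqref{delta}. All amplitudes of $\ket c$ have the same modulus, so $\ket c$ has the form~\eqref{catalyststate}.
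\end{proof}

\subsection{A rare transmission}

The third lemma is a coherent form of conditional disclosure of secrets~\cite{GIKM}. The idea of purifying such a protocol in order to route a quantum system comes from Ref.~\cite{Allerstorfer}.

Let parties $a_1,\dots,a_m$, with $m\geq1$, hold registers $S_1,\dots,S_m$ of qubits. Let $V$ be an isometry from $S_1\cdots S_m$ to $YE$, where $E$ is a register of qubits, and put $Q=\prod_{i\geq2}d_{S_i}^2$. Let $K,\overline K$ be registers of dimension $Q$, let $E',E''$ be copies of $E$, and let $\ket\Phi$ be maximally entangled. Define two permutations of the computational basis, each equal to its own inverse:
\begin{itemize}
\item $\Sigma$ swaps $E$ and $E'$ if $K$ contains $0$, and does nothing otherwise;
\item $\Gamma$ adds the content of $K$ bitwise to $\overline K$.
\end{itemize}

\begin{lemma}\label{transmission}
Suppose that the $a_i$ share a suitable finite-dimensional state, that each sends one message to $p$ and one to $q$, and that $p$ and $q$ then act locally. They can implement exactly the isometry
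\begin{equation}
\ket\psi\mapsto\frac{\Gamma\,\Sigma}{\sqrt Q}\sum_{\kappa=0}^{Q-1}\left(V\ket\psi\right)^{YE}\ket\kappa^K\ket0^{\overline K}\ket\Phi^{E'E''},
\label{rare}
\end{equation}
with $KE'$ held by $q$ and $YE\overline KE''$ held by $p$.
\end{lemma}

\begin{proof}
Label Pauli operators by bit strings, so that adding labels multiplies the operators up to a phase. For $i\geq2$, let $a_1$ and $a_i$ share a uniformly random label $u_i$ of a Pauli operator on $E$, independently for each $i$.

Each $a_i$ with $i\geq2$ teleports $S_i$ to $a_1$, with outcome $\kappa_i$. The string $\kappa=(\kappa_2,\dots,\kappa_m)$ is uniform on $Q$ values, independently of the input, and $\kappa=0$ means that no error occurred. Party $a_1$ applies $V$ to the systems it holds. It then applies the Pauli operator with label $\sum_iu_i$ to $E$ and sends this register to $q$, where it is called $E'$. Each $a_i$ with $i\geq2$ sends to $q$ its outcome $\kappa_i$ and a label $w_i$. If $\kappa_i=0$ then $w_i=u_i$. Otherwise $w_i$ is a fresh uniformly random label. Party $q$ stores $\kappa$ in $K$ and $w=(w_2,\dots,w_m)$ in a register $M$. Controlled on $M$, it applies the Pauli operator with label $\sum_iw_i$ to $E'$.

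For every $\kappa$, the string $w$ is uniform. If $\kappa=0$, the two Pauli operators cancel. If $\kappa_i\neq0$ for some $i$, then $u_i$ is independent of $w$ and of the other labels, so $E'$ is completely depolarised for every value of $w$. The channel from the input to everything that $q$ holds is therefore
\begin{multline}
\rho\mapsto\frac1Q\Big[\proj0^K\otimes\left(\tr_YV\rho V^\dagger\right)^{E'}\\
+\sum_{\kappa\neq0}\proj\kappa^K\otimes\frac{\id^{E'}}{d_E}\tr\rho\Big]\otimes\frac{\id^M}{d_M}.
\label{view}
\end{multline}

Now purify the protocol. Give $a_1$ a purification of the shared state. Let each $a_i$ perform its operation as an isometry and send to $p$ everything except its message to $q$. The operation of $q$ is already unitary. The result is an isometric dilation of the channel~\eqref{view}, whose whole environment is held by $p$.

A second dilation of the same channel is the isometry~\eqref{rare}, tensored with a maximally entangled state between $M$ and a copy of $M$ held by $p$. Hence $p$ can convert the first dilation into the second by a local channel. Discarding $M$ and its copy leaves~\eqref{rare}.
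\end{proof}

\subsection{Removing the edge}

Since nothing lies strictly between $p$ and $q$, the relation of $P'$ is transitive, and $P'$ is a shape. Clearly $\Ch(P')\subseteq\Ch(P)$. For the converse, take an assisted circuit on $P$.

No element below $q$ lies strictly above $p$. The circuit can therefore be evaluated in the following order: the elements below $q$ other than $p$, then $p$, then $q$, then the rest. It is enough to reproduce the combined action of $p$ and $q$.

Let $a_1,\dots,a_m$ be the elements below $p$, so that $m\geq1$. In $P'$, each $a_i$ is below both $p$ and $q$, and every element above $q$ is above $p$. The share of the initial state that belongs to $p$ can be given to $a_1$ and forwarded. Embed every transmitted system in a register of qubits, extend the channels accordingly, and dilate those of $p$ and $q$. Then the two gates act as follows.
\begin{itemize}
\item Gate $p$ receives $S_i$ from $a_i$ and applies an isometry $V$ with output $YE$. The register $E$ goes to $q$. The parts of $Y$ go to other elements above $p$ or are discarded.
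\item Gate $q$ applies a unitary $U$ to $D=EX$. The register $X$ contains its other incoming systems, its share of the initial state, and ancillas. The output qubits go to elements above $q$ or are discarded.
\end{itemize}
Apply Lemma~\ref{catalyst} to $U$, with the number $Q$ of Lemma~\ref{transmission}. Let $\ket\psi$ be the state of $S_1\cdots S_mX$ together with an arbitrary reference system. The new circuit has three steps.

First, after their original operations, the $a_i$ run the protocol of Lemma~\ref{transmission} with $p$ and $q$ instead of sending $S_i$ to $p$. This involves only the $S_i$ and new systems, so it does not affect the other operations that precede $p$ and $q$.

Second, $q$ prepares $\ket{c_\kappa}$ in $C$, coherently controlled on $K$. It then applies $\Delta_0$ to $E'XC$, controlled on $K$ containing $0$. On that branch $\Sigma$ has swapped $E$ and $E'$, so this is the same as applying $\Delta_0$ to $EXC$ before the swap. By Eqs.~\eqref{catalyststate}, \eqref{delta} and~\eqref{rare}, the state is now
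\begin{equation}
\Gamma\,\Sigma\,\Delta^{EXKC}\left[\left(V\ket\psi\right)\ket c^{KC}\ket0^{\overline K}\ket\Phi^{E'E''}\right].
\end{equation}

Third, $p$ and $q$ use Lemma~\ref{discrete} to apply the discrete unitary $R^{EXKC}\,\Sigma\,\Gamma$, which does not act on $Y$. By Eq.~\eqref{catalysis}, the result is
\begin{equation}
\left(U^{EX}V\ket\psi\right)\ket c^{KC}\ket0^{\overline K}\ket\Phi^{E'E''}.
\end{equation}
The recipients in Lemma~\ref{discrete} are the elements above $q$. Each obtains the qubits of $EX$ that it received in the original circuit, and then continues as before. The registers $KC\overline KE'E''$ are discarded, and $p$ distributes $Y$ as in the original circuit.

Nothing is sent from $p$ to $q$, all systems are finite-dimensional, and the implemented channel is unchanged. Hence $\Ch(P)\subseteq\Ch(P')$.\qed

\section{Proof of theorem \ref{rigid}}\label{rigidproof}

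Fix a DAG $H$ with $(A,B)\notin\F(H)$, and fix the dimensions of its edges. In any model, each vertex $v$ of the split graph applies a channel from its incoming to its outgoing systems. Here $O_j$ counts as the incoming system of $s_j$, and $I_k$ as the outgoing system of $t_k$. Arbitrary channels will be allowed at the senders, which only enlarges the set of processes.

Dilate the channel of $v$ to an isometry $V_v$. The dimension of its environment can be fixed as the product of its input and output dimensions. Let $V$ be the composition of all the $V_v$. The circuit implements the unitary $U$ if and only if
\begin{equation}
V=U\otimes\ket\eta
\label{exact}
\end{equation}
for some unit vector $\ket\eta$ of the joint environment.

\subsection{Varying a model}

Let $\mathcal X_j$ be the space of operators on the outputs of the laboratories that act as the identity on $O_j$. Let $\mathcal Y_k$ be the space of operators on the inputs that act as the identity on $I_k$. Define the complex vector space
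\begin{equation}
\mathcal S(U):=\sum_{j\in A}\mathcal X_j+\sum_{k\in B}U^\dagger\mathcal Y_kU.
\label{space}
\end{equation}

\begin{lemma}\label{variation}
If $U$ and all the $V_v$ are differentiable functions of a real parameter and satisfy Eq.~\eqref{exact}, then $U^\dagger\dot U\in\mathcal S(U)$.
\end{lemma}

\begin{proof}
Eq.~\eqref{exact} shows that $\ket\eta$ is differentiable too. Let $V_{[v]}$ be the composition $V$ with $V_v$ replaced by $\dot V_v$. The product rule gives
\begin{equation}
U^\dagger\dot U+\langle\eta|\dot\eta\rangle\id=V^\dagger\dot V=\sum_vV^\dagger V_{[v]}.
\end{equation}
As $\id\in\mathcal S(U)$, it suffices to treat each term of the sum. Because $(A,B)\notin\F(H)$, every vertex $v$ falls under one of two cases.

Suppose that some $j\in A$ is not in $A(v)$. Compose the isometries so that the vertices $u\leq v$ act first. All later isometries cancel in $V^\dagger V_{[v]}$, including that of $s_j$. The remaining ones do not act on $O_j$. Hence $V^\dagger V_{[v]}\in\mathcal X_j$.

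Otherwise some $k\in B$ is not in $B(v)$. Compose the isometries so that the vertices $u\leq t_k$ act first; $v$ is not among them. Then
\begin{equation*}
V=(\id^{I_k}\otimes V_2)V_1,\qquad V_{[v]}=(\id^{I_k}\otimes V_2')V_1,
\end{equation*}
where $V_2$ is the isometry formed by the later vertices and $V_2'$ is obtained from it by replacing $V_v$ with $\dot V_v$. So $V_{[v]}=(\id^{I_k}\otimes V_2'V_2^\dagger)V$, and Eq.~\eqref{exact} gives
\begin{equation*}
V^\dagger V_{[v]}=U^\dagger\left(\id^{I_k}\otimes\bra\eta V_2'V_2^\dagger\ket\eta\right)U\in U^\dagger\mathcal Y_kU.\qedhere
\end{equation*}
\end{proof}

\subsection{Choosing a differentiable family}

A set is \emph{semialgebraic} if it is defined by a finite Boolean combination of real polynomial equations and inequalities. A map is semialgebraic if its graph is. The following facts are standard~\cite{BCR,vdD}.
\begin{itemize}
\item A coordinate projection of a semialgebraic set is semialgebraic. If the set is defined with rational coefficients, so is its projection.
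\item Such a projection has a semialgebraic section over its image.
\item A semialgebraic map on an open subset of $\mathbb R^m$ is continuously differentiable on a dense open subset.
\item A semialgebraic subset of $\mathbb R^m$ with empty interior has Lebesgue measure zero.
\end{itemize}

Let $U(x)$, $x\in\mathbb R^m$, be a family of unitaries whose entries are rational functions of $x$ with coefficients in $\mathbb Q(i)$. In terms of real and imaginary parts, the conditions $V_v^\dagger V_v=\id$ and $V=U(x)\otimes\ket\eta$ define a semialgebraic set with rational coefficients. Its projection $\Omega\subseteq\mathbb R^m$ contains every $x$ for which $H$, with the chosen dimensions, explains $U(x)$.

If $\Omega$ has non-empty interior, the $V_v$ can be chosen as differentiable functions of $x$ on some non-empty open set. Lemma~\ref{variation} then gives a point $x$ at which
\begin{equation}
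U^\dagger\frac{\partial U}{\partial x_\mu}\in\mathcal S(U),\qquad\mu=1,\dots,m.
\label{tangent}
\end{equation}
In both cases of the theorem this will be shown to be impossible.

\subsection{Case (a)}

Write $\mathbf Z=Z\otimes\dots\otimes Z$, and take $U(x)=\exp(i\theta\mathbf Z)$ with $x=\tan(\theta/2)$. The entries are rational in $x$, since $e^{i\theta}=(1+ix)/(1-ix)$. The operator $U^\dagger\,\partial U/\partial x$ is a non-zero multiple of $\mathbf Z$.

Each $O_j$ with $j\in A$ contains a qubit, so $\tr(\mathbf ZX)=0$ for all $X\in\mathcal X_j$. Each $I_k$ with $k\in B$ contains a qubit and $U$ commutes with $\mathbf Z$, so $\tr(\mathbf ZU^\dagger YU)=\tr(\mathbf ZY)=0$ for all $Y\in\mathcal Y_k$. Thus $\mathbf Z$ is orthogonal to $\mathcal S(U)$, and Eq.~\eqref{tangent} fails at every point.

It follows that $\Omega\subseteq\mathbb R$ has empty interior. Each of its points is then a root of one of the non-zero rational polynomials that define it, since otherwise all their signs would be constant nearby. So $\Omega$ consists of algebraic numbers. By the Hermite--Lindemann theorem $e^i$ is transcendental, and hence so is $\tan(1/2)$. Therefore $\tan(1/2)\notin\Omega$. As the dimensions were arbitrary, $\exp(i\mathbf Z)\notin\M(H)$.

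\subsection{Case (b)}

Let $d$ be the total dimension on which $U$ acts. Take $U(x)=(\id+ix)(\id-ix)^{-1}$, where $x$ ranges over the Hermitian $d\times d$ matrices. This is a diffeomorphism from $\mathbb R^{d^2}$ onto an open subset of the unitary group of full Haar measure. At every point, the operators in Eq.~\eqref{tangent} span all $d\times d$ matrices over $\mathbb C$.

The summands of Eq.~\eqref{space} have dimensions $d^2/d_{O_j}^2$ and $d^2/d_{I_k}^2$. There are at least two of them, and they all contain $\id$. By Eq.~\eqref{dimensions},
\begin{equation*}
\dim\mathcal S(U)<d^2\Big(\sum_{j\in A}d_{O_j}^{-2}+\sum_{k\in B}d_{I_k}^{-2}\Big)\leq d^2.
\end{equation*}
So Eq.~\eqref{tangent} again fails at every point, and $\Omega$ has measure zero. The unitaries explained by $H$ with the chosen dimensions therefore form a Haar-null set. There are only countably many DAGs $H$ with $(A,B)\notin\F(H)$ and countably many choices of dimensions. The union of the corresponding null sets is the exceptional set of the theorem.\qed

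\end{document}
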